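# A Convergent Convex Hierarchy for Sampled-Data Wasserstein Distributionally Robust Control: Dimension-Free Gap Bounds and Their Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies sampled-data multiplicative systems whose controller maximizes the worst-case expectation of a concave stage reward over a $p$-Wasserstein ball of radius $\varepsilon$. Hsieh (2026) bounded the optimal value from below by a convex program. Its gap per sampling period is at most $LD^2/2$, where $L$ is the smoothness constant of the reward and $D$ is the diameter of the support. We show that this program is the first level of a monotone hierarchy of convex lower bounds. Level $k$ has gap at most $LD^2/(2k)$ for every norm, order and dimension, and the constant is asymptotically sharp. For the $\ell_1$ ground norm and rewards that extend beyond the support, a localized hierarchy has gap at most $10L\varepsilon^{\bar p}D^{2-\bar p}/k$, where $\bar p=\min\{p,2\}$. Each of its levels has size polynomial in the dimension, even on box supports. Oracle lower bounds show that both rates are optimal for the number of reward evaluations used, up to constants in the accuracy and in the exponent. They also show that no other $\ell_\nu$ norm admits such a scheme on general convex supports.

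## 1. Introduction

This paper concerns the distributionally robust control of sampled-data systems with multiplicative noise, in the formulation of Hsieh [12]. The controller chooses a sampling period and a control that is held over that period. An adversary then chooses the law of the disturbance from a Wasserstein ball around the data. Log-optimal portfolio control serves as the running example.

The main theorem of [12] gives a convex program whose value is a floor on the robust performance. This floor has no accuracy parameter, and its gap persists even at radius zero. The program also has one constraint for each sample and each vertex of the support, hence exponentially many on a box. We address all three limitations.

### 1.1. Motivation and Literature Review

*Concave Rewards.* The finite reformulations of Mohajerin Esfahani and Kuhn [18] cover rewards that are minima of finitely many convex functions of the disturbance. For a general concave reward, each dual constraint contains a difference-of-convex problem; see [16] for a recent discussion and a heuristic. Tangent planes on a mesh do not remove the difficulty. The mesh is exponential in the dimension, and the planes need not be concave in the control.

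*Structured Rewards and Small Radii.* The closest later work is that of Hsieh and Gan [13]. For $p=1$, polyhedral supports and rewards $U(u^\top x)$, they reach accuracy $\delta$ with $O(\delta^{-1/2})$ tangents to the scalar function $U$. Their method is more economical than ours on that class, but it relies on the single index $u^\top x$. Moment relaxations are available for polynomial and piecewise polynomial data [6, 23]. With squared Euclidean cost, the inner problem is convex when the transport multiplier is large enough [22]. Linearizing at the samples gives an error that vanishes with the radius [8], but this error cannot be reduced at a given radius. We know of no earlier convex approximation with a dimension-free convergence rate for the whole class of rewards in [12].

*Sparse Averages.* Our construction borrows several classical ideas. Replacing a point by an average of random vertices is Maurey's method [20, 1]. Related grids underlie approximation schemes on the simplex and the $\ell_1$ ball [4, 5, 17, 3]. Our use of Jensen's inequality follows the Edmundson–Madansky bound [15]. Multipliers indexed by tuples of vertices are in the spirit of adjustable robust optimization [2] and of the Sherali–Adams hierarchy [21]. The accuracy $O(1/k)$ of tangent planes at sparse points is familiar from Frank–Wolfe gap bounds [14]. What we add is a leave-one-out constraint that achieves this accuracy using only values of the reward, with positive weights. It therefore remains convex in the control.

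### 1.2. Contributions

*A Convergent Hierarchy:* Theorem 3.3 constructs increasing convex lower bounds with gap $LD^2/(2k)$. On convex supports it uses only the assumptions of [12], and $k=1$ recovers both the main theorem and the gap bound of that paper. Proposition 3.5 shows that the constant is asymptotically sharp.

*Gaps That Vanish with the Radius:* Theorem 3.6 treats the $\ell_1$ norm, which is the norm used in the experiments of [12, 13]. At each level it gives a convex program of polynomial size whose gap tends to zero with $\varepsilon$. Theorem 3.8 gives a radius-dependent guarantee for every norm by cutting planes.

*Matching Lower Bounds:* Theorem 3.9 shows that these rates are optimal among all methods that access the reward through values and derivatives. It also shows that neither additional hypothesis of Theorem 3.6 can be dropped.

Section 2 fixes the model, and Section 3 contains the results. Section 4 gives two portfolio examples, and Section 5 concludes. Appendix A presents the cutting-plane method.

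## 2. Preliminaries and Problem Formulation

### 2.1. Notation

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual norm $\|\cdot\|_*$, and an order $p\in[1,\infty)$. For a tuple $v=(v_1,\dots,v_k)$, let $\bar v$ be its average, and let $v_{-i}$ be the tuple with $v_i$ deleted. A function of a tuple is *symmetric* if it does not depend on the order of the entries. A function of the empty tuple is a constant. Set
$$
\bar p:=\min\{p,2\},\qquad \omega_p(\varepsilon,h):=\min\{\varepsilon,h\}^{\bar p}\,h^{2-\bar p}.
$$
For a random variable $Z\ge0$ we have $\min\{Z,h\}^2\le h^{2-\bar p}\min\{Z,h\}^{\bar p}$. Jensen's inequality then gives
$$
\mathbb E Z^p\le\varepsilon^p\quad\Longrightarrow\quad \mathbb E\min\{Z,h\}^2\le\omega_p(\varepsilon,h). \tag{2.1}
$$

### 2.2. Distributionally Robust Control Formulation

For a sampling period $n$, the state evolves by $V_{t+1}=V_t\,\Phi_n(u,\mathcal X_{t,n})$. The stage reward is $r(u,x):=U(\Phi_n(u,x))$. The disturbance takes values in a set $\mathfrak X\subset\mathbb R^d$ of diameter $D$. The viable controls, for which $\Phi_n(u,\cdot)\ge\eta>0$ on $\mathfrak X$, form a set $\mathcal U_{\rm v}\subset\mathbb R^m$. We suppress the dependence of these objects on $n$.

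Given samples $\hat x_1,\dots,\hat x_N\in\mathfrak X$, let $\mathcal B$ be the set of distributions on $\mathfrak X$ within $p$-Wasserstein distance $\varepsilon\ge0$ of the empirical distribution. The robust performance rate and its optimal value are
$$
J(u):=\frac1n\inf_{\mathbb F\in\mathcal B}\mathbb E^{\mathbb F}[r(u,\mathcal X)],\qquad J^*:=\max_{u\in\mathcal U_{\rm v}}J(u).
$$

### 2.3. Standing Assumptions

**Assumption 2.1 (Regularity).** There is a convex set $\mathcal K\supseteq\mathfrak X$ such that the following hold.

- (A1) $\mathfrak X$ is compact, and $\mathcal U_{\rm v}$ is nonempty, compact and convex.
- (A2) The reward extends to a continuous function on $\mathcal U_{\rm v}\times\mathcal K$ that is concave in each argument separately.
- (A3) For every $u\in\mathcal U_{\rm v}$, the map $r(u,\cdot)$ is differentiable, and $\|\nabla_xr(u,x)-\nabla_xr(u,y)\|_*\le L\|x-y\|$ for all $x,y\in\mathcal K$.

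Unless stated otherwise, $\mathcal K=\operatorname{conv}\mathfrak X$. For convex $\mathfrak X$, this is the setting of [12, Assumption 2.2 and Theorem 3.1]. Every such reward arises from the model: take $U=\log$, $\Phi_n=e^r$ and $\eta$ small.

### 2.4. Duality and the Existing Relaxation

Wasserstein duality [9, 18] states that
$$
nJ(u)=\sup_{\lambda\ge0}\Big\{-\lambda\varepsilon^p+\frac1N\sum_{j=1}^NP_j(u,\lambda)\Big\},\qquad P_j(u,\lambda):=\min_{x\in\mathfrak X}\big[r(u,x)+\lambda\|x-\hat x_j\|^p\big]. \tag{2.2}
$$
For $\varepsilon=0$, this follows by letting $\lambda\to\infty$.

Let $\Omega_p(z,\lambda):=\sup_{\xi\in\mathbb R^d}[z^\top\xi-\lambda\|\xi\|^p]$. The relaxation of [12, Theorem 3.1 and Corollary 3.3] maximizes $\frac1n(-\lambda\varepsilon^p+\frac1N\sum_js_j)$ over $u\in\mathcal U_{\rm v}$, $\lambda\ge0$, $s_j\in\mathbb R$ and $z_j\in\mathbb R^d$, subject to
$$
r(u,v)+z_j^\top(v-\hat x_j)-\Omega_p(z_j,\lambda)\ge s_j\qquad\text{for all } j \text{ and all } v\in\operatorname{Ext}(\operatorname{conv}\mathfrak X). \tag{2.3}
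$$
Here $\operatorname{Ext}$ denotes the set of extreme points. We write $J^*_{\rm cvx}$ for the value of this program.

## 3. Theoretical Results

In (2.3), each sample has one multiplier, and the reward is evaluated at one vertex at a time. We evaluate the reward at an average of $k$ vertices. The multiplier paired with each vertex may depend on the other $k-1$.

### 3.1. Leave-One-Out Certificates

Fix $u\in\mathcal U_{\rm v}$ and put $g:=r(u,\cdot)$. Let $T_y(x):=g(y)+\nabla g(y)^\top(x-y)$. By (A2) and (A3),
$$
0\le T_y(x)-g(x)\le\tfrac L2\|x-y\|^2\qquad(x,y\in\mathcal K). \tag{3.1}
$$
In this subsection, $\mathcal V\subseteq\mathcal K$ is a nonempty set of finite diameter $\Delta$, and $k\ge1$.

**Lemma 3.1 (Leave-One-Out Inequality).** *Fix $x_0\in\operatorname{conv}\mathcal V$. For $w\in\mathcal V^{k-1}$, let $y(w):=(x_0+w_1+\dots+w_{k-1})/k$. Then every $v\in\mathcal V^k$ satisfies*
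$$
\frac1k\sum_{i=1}^kT_{y(v_{-i})}(v_i)\le g(\bar v)+\frac{L\Delta^2}{2k}.
$$

*Proof.* Write $y_i:=y(v_{-i})=\bar v+(x_0-v_i)/k$ and $a_i:=\nabla g(y_i)$. Then
$$
T_{y_i}(v_i)=T_{y_i}(\bar v)+a_i^\top(v_i-\bar v).
$$
Since $\|y_i-\bar v\|\le\Delta/k$, inequality (3.1) gives $T_{y_i}(\bar v)\le g(\bar v)+L\Delta^2/(2k^2)$. Since $y_i-y_l=(v_l-v_i)/k$, we also have $\|a_i-a_l\|_*\le L\Delta/k$. Therefore
$$
\frac1k\sum_ia_i^\top(v_i-\bar v)=\frac1{k^2}\sum_{i<l}(a_i-a_l)^\top(v_i-v_l)\le\frac1{k^2}\binom k2\frac{L\Delta^2}{k}=\frac{(k-1)L\Delta^2}{2k^2}.
$$
The two error terms add up to $L\Delta^2/(2k)$. ∎

Let $A\subseteq\operatorname{conv}\mathcal V$ and $c:A\to\mathbb R$. A *level-$k$ certificate* for a number $s$ is a symmetric family of affine functions $(\ell_w)_{w\in\mathcal V^{k-1}}$ such that $\ell_w\le c$ on $A$ and
$$
g(\bar v)+\frac1k\sum_{i=1}^k\ell_{v_{-i}}(v_i)\ge s\qquad\text{for all }v\in\mathcal V^k. \tag{3.2}
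$$

**Lemma 3.2 (Properties of Certificates).**

1. *If $s$ has a level-$k$ certificate, then $g+c\ge s$ on $A$.*
2. *If $s$ has a level-$k$ certificate, then it has a level-$(k+1)$ certificate.*
3. *If $g+c\ge s$ on $A$, then $s-L\Delta^2/(2k)$ has a level-$k$ certificate.*

*Proof.* (1) Let $x\in A$. Draw $v_1,\dots,v_k$ independently from a finitely supported law on $\mathcal V$ with mean $x$. Concavity gives $\mathbb Eg(\bar v)\le g(x)$. Since $v_i$ is independent of $v_{-i}$ and $\ell_{v_{-i}}$ is affine,
$$
\mathbb E\,\ell_{v_{-i}}(v_i)=\mathbb E\,\ell_{v_{-i}}(x)\le c(x).
$$
Taking expectations in (3.2) yields $g(x)+c(x)\ge s$.

(2) For $w\in\mathcal V^k$, define $\ell'_w:=\frac1k\sum_l\ell_{w_{-l}}$. This family is symmetric and lies below $c$ on $A$. Given $v\in\mathcal V^{k+1}$, average (3.2) over the $k+1$ tuples $v_{-l}$. By concavity, the reward terms average to at most $g(\bar v)$. The affine terms average to exactly $\frac1{k+1}\sum_i\ell'_{v_{-i}}(v_i)$.

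(3) Take $\ell_w:=s-T_{y(w)}$. On $A$ we have $\ell_w\le s-g\le c$, by (3.1). Lemma 3.1 gives (3.2) with $s-L\Delta^2/(2k)$ in place of $s$. ∎

### 3.2. Tractable Hierarchy and Gap Analysis

Define
$$
\Psi_j(z,\lambda):=\max_{x\in\mathfrak X}\big[z^\top(x-\hat x_j)-\lambda\|x-\hat x_j\|^p\big].
$$

**Theorem 3.3 (Convergent Convex Hierarchy).** *Let $\mathcal V:=\operatorname{Ext}(\operatorname{conv}\mathfrak X)$ and $k\ge1$. Let $J_k$ be the value of the convex program*
$$
\begin{aligned}
\sup\quad&\frac1n\Big(-\lambda\varepsilon^p+\frac1N\sum_{j=1}^Ns_j\Big)\\
\text{s.t.}\quad&r(u,\bar v)+\frac1k\sum_{i=1}^k\Big[z_j(v_{-i})^\top(v_i-\hat x_j)-\Psi_j\big(z_j(v_{-i}),\lambda\big)\Big]\ge s_j\quad\forall j,\ \forall v\in\mathcal V^k,
\end{aligned}\tag{3.3}
$$
*whose variables are $u\in\mathcal U_{\rm v}$, $\lambda\ge0$, $s_j\in\mathbb R$ and symmetric maps $z_j:\mathcal V^{k-1}\to\mathbb R^d$. Then:*

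1. *Every feasible point has objective value at most $J(u)$.*
2. *$J^*_{\rm cvx}\le J_1\le J_2\le\dots\le J^*$, and*
$$
J^*-J_k\le\frac1n\cdot\frac{LD^2}{2k}.
$$
3. *If $\mathfrak X$ is convex, replacing $\Psi_j$ by $\Omega_p$ does not change $J_k$. In particular, $J_1=J^*_{\rm cvx}$.*
4. *If $|\mathcal V|=M<\infty$, the program has $N\binom{M+k-1}{k}$ constraints of the displayed form and $N\binom{M+k-2}{k-1}$ multiplier vectors.*

*Proof.* The program is convex because $r(\cdot,\bar v)$ is concave and $\Psi_j$ is a maximum of linear functions of $(z,\lambda)$. Symmetry reduces tuples to multisets, which gives (4).

We apply Lemma 3.2 with $A=\mathfrak X\subseteq\operatorname{conv}\mathcal V$, $\Delta=D$ and $c(x)=\lambda\|x-\hat x_j\|^p$. The largest affine function with slope $z$ that lies below $c$ on $\mathfrak X$ is
$$
\ell(x)=z^\top(x-\hat x_j)-\Psi_j(z,\lambda).
$$
Thus $(u,\lambda,s)$ extends to a feasible point exactly when every $s_j$ has a level-$k$ certificate.

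By Lemma 3.2(1), feasibility implies $s_j\le P_j(u,\lambda)$, so (1) follows from (2.2). Lemma 3.2(2) gives $J_k\le J_{k+1}$. By Lemma 3.2(3), the choice $s_j=P_j(u,\lambda)-LD^2/(2k)$ is feasible for every $u$ and $\lambda$. Together with (2.2), this proves the gap bound. The inequality $\Psi_j\le\Omega_p$ gives $J^*_{\rm cvx}\le J_1$, which completes (2).

For (3), the same inequality shows that the replacement cannot increase the value. Conversely, take $\ell$ as above, and let $x^*$ minimize $c-\ell$ over the convex set $\mathfrak X$. The optimality condition provides $z'\in\partial c(x^*)$ with $(z'-z)^\top(x-x^*)\ge0$ on $\mathfrak X$. By Fenchel's equality, every $x\in\mathfrak X$ satisfies
$$
z'^\top(x-\hat x_j)-\Omega_p(z',\lambda)=c(x^*)+z'^\top(x-x^*)\ge\ell(x^*)+z^\top(x-x^*)=\ell(x).
$$
Replacing each multiplier $z$ by such a $z'$ gives a feasible point of the program with $\Omega_p$, with the same objective value. ∎

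**Remark 3.4 (Size and Nonconvex Supports).** Program (3.3) uses neither $L$ nor any derivative of the reward. On a polytope with $M$ vertices, it reaches a per-period gap $\delta$ with at most $NM^{\lceil LD^2/(2\delta)\rceil}$ constraints, whatever the dimension.

On nonconvex supports, $\Psi_j$ cannot in general be replaced by $\Omega_p$. Take $\mathfrak X=\{0,1\}$, one sample at $0$, $r=-x$, $n=1$, $p=2$ and $0<\varepsilon<1$. Then $J_1=J^*=-\varepsilon^2$, whereas $J^*_{\rm cvx}=\sup_z[\min\{0,z-1\}-\varepsilon|z|]=-\varepsilon$. The gap bound of [12, Proposition 3.5] should therefore be read for convex supports.

The next result shows that the constant in Theorem 3.3 cannot be lowered uniformly in $k$.

**Proposition 3.5 (Sharpness of the Constant).** *For all $k\ge1$, $d\ge2$ and $a>0$, there is a Euclidean instance with $p=2$ in which*
$$
n(J^*-J_k)\ge\frac{LD^2}{4}\Big(1-\frac1d\Big)\frac a{a+1}\Big(\frac1k+\frac1{a+k-1}\Big).
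$$
*For $a=\sqrt k$ and $d=k+1$, the right side equals $(1-O(k^{-1/2}))\,LD^2/(2k)$.*

*Proof.* Let $\mathfrak X=\operatorname{conv}\{e_1,\dots,e_d\}$, so that $D^2=2$. Take one sample $\hat x$ at the barycenter and $r(u,x)=-\frac L2\|x-\hat x\|_2^2$. Then $nJ^*\ge-L\varepsilon^2/2$.

Draw $v_1,\dots,v_k$ from the Pólya urn on the vertices defined by
$$
\mathbb E[v_{t+1}\mid v_1,\dots,v_t]=\frac{a\hat x+v_1+\dots+v_t}{a+t}.
$$
This sequence is exchangeable. Put $\xi_i:=v_i-\hat x$ and $R^2:=1-1/d$. Then $\|\xi_i\|_2^2=R^2$ and $\mathbb E\,\xi_1^\top\xi_2=R^2/(a+1)$, so
$$
\mathbb E\|\xi_1+\dots+\xi_t\|_2^2=\frac{R^2\,t(a+t)}{a+1}.
$$
The conditional mean $m_i:=\mathbb E[v_i\mid v_{-i}]=\hat x+\sum_{l\ne i}\xi_l/(a+k-1)$ lies in $\mathfrak X$. Choose the radius by
$$
\varepsilon^2:=\mathbb E\|m_i-\hat x\|_2^2=\frac{R^2(k-1)}{(a+1)(a+k-1)}.
$$
Conditioning on $v_{-i}$ shows that the $i$th bracket in (3.3) has expectation at most $\lambda\varepsilon^2$. Hence
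$$
nJ_k\le-\frac L2\,\mathbb E\|\bar v-\hat x\|_2^2=-\frac{LR^2(a+k)}{2k(a+1)}.
$$
Subtract this from $-L\varepsilon^2/2$ and use $\frac{a+k}k-\frac{k-1}{a+k-1}=\frac ak+\frac a{a+k-1}$. ∎

### 3.3. Gap Bounds That Vanish with the Radius

Lemma 3.2 does not require $\mathcal V$ to consist of vertices of the support. For the $\ell_1$ norm, we use the $2d$ vertices of balls around each sample.

Assume $0<\varepsilon\le D$. This loses nothing: $\varepsilon=0$ is the sample average problem, and all radii $\varepsilon\ge D$ give the same ambiguity set. Put $\bar l:=\lceil\log_2(D/\varepsilon)\rceil$ and $\rho_{-1}:=0$. For $0\le l\le\bar l$, define
$$
\begin{aligned}
\rho_l&:=\min\{2^l\varepsilon,D\},&\qquad \mathcal V_{jl}&:=\{\hat x_j\pm\rho_le_i:1\le i\le d\},\\
A_{jl}&:=\{x\in\mathfrak X:\|x-\hat x_j\|_1\le\rho_l\},& c_{jl}(x)&:=\max\{\|x-\hat x_j\|_1,\rho_{l-1}\}^p,
\end{aligned}
$$
and let $\Psi_{jl}(z,\lambda):=\max_{x\in A_{jl}}[z^\top(x-\hat x_j)-\lambda c_{jl}(x)]$.

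**Theorem 3.6 (Localized Hierarchy of Polynomial Size).** *Let the ground norm be $\ell_1$, and suppose that $\mathcal K$ contains the ball of radius $D$ around each sample. Let $J_k^{\rm loc}$ be the value of the convex program with the objective of (3.3), symmetric maps $z_{jl}:\mathcal V_{jl}^{k-1}\to\mathbb R^d$, and constraints*
$$
r(u,\bar v)+\frac1k\sum_{i=1}^k\Big[z_{jl}(v_{-i})^\top(v_i-\hat x_j)-\Psi_{jl}\big(z_{jl}(v_{-i}),\lambda\big)\Big]\ge s_j\quad\forall j,l,\ \forall v\in\mathcal V_{jl}^k.
$$
*There are $N(\bar l+1)\binom{2d+k-1}k$ such constraints. Every feasible point has objective value at most $J(u)$. The values $J_k^{\rm loc}$ are nondecreasing in $k$, and*
$$
0\le J^*-J_k^{\rm loc}\le\frac1n\cdot\frac{10\,L\,\varepsilon^{\bar p}D^{2-\bar p}}{k}.
$$

*Proof.* Convexity and the count follow as in Theorem 3.3. The constraints with indices $(j,l)$ can be satisfied exactly when $s_j$ has a level-$k$ certificate for the data $(\mathcal V_{jl},A_{jl},\lambda c_{jl})$. Monotonicity thus follows from Lemma 3.2(2).

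Fix $j$. Every $x\in\mathfrak X$ satisfies $\rho_{l-1}\le\|x-\hat x_j\|_1\le\rho_l$ for some $l$. For that $l$ we have $x\in A_{jl}$ and $c_{jl}(x)=\|x-\hat x_j\|_1^p$. Lemma 3.2(1) therefore gives $s_j\le P_j(u,\lambda)$, and (2.2) bounds the objective by $J(u)$.

To bound the gap, fix $u$ and $\lambda\ge0$. Put $\omega:=\varepsilon^{\bar p}D^{2-\bar p}$, and raise the multiplier to $\lambda':=\lambda+8L\omega/(k\varepsilon^p)$. On $A_{jl}$,
$$
r(u,\cdot)+\lambda'c_{jl}\ge P_j(u,\lambda)+\frac{8L\omega}k\Big(\frac{\rho_{l-1}}\varepsilon\Big)^p. \tag{3.4}
$$
The set $\mathcal V_{jl}$ has diameter $2\rho_l$, so Lemma 3.2(3) loses $2L\rho_l^2/k$. For $l=0$, this loss is $2L\varepsilon^2/k\le2L\omega/k$. For $l\ge1$ we have $\varepsilon\le\rho_{l-1}\le D$, and hence
$$
\rho_l^2\le4\rho_{l-1}^2\le4\omega\Big(\frac{\rho_{l-1}}\varepsilon\Big)^{\bar p}\le4\omega\Big(\frac{\rho_{l-1}}\varepsilon\Big)^{p}.
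$$
In this case the last term of (3.4) covers the loss.

It follows that $u$, $\lambda'$ and $s_j=P_j(u,\lambda)-2L\omega/k$ extend to a feasible point. Its objective value is
$$
\frac1n\Big(-\lambda\varepsilon^p+\frac1N\sum_jP_j(u,\lambda)-\frac{10L\omega}k\Big).
$$
Take the supremum over $u$ and $\lambda$, and apply (2.2). ∎

**Remark 3.7 (Computational Form).** For convex $\mathfrak X$, evaluating $\Psi_{jl}$ is a convex problem. Suppose that $p=1$ and that $\mathfrak X$ is given by linear inequalities. Then $\Psi_{jl}$ is the value of a linear program whose objective is linear in $(z,\lambda)$. By duality, its epigraph has a linear description of polynomial size. The vertices of $\mathfrak X$ are never enumerated.

For other norms, and without any extension of the reward, a radius-dependent guarantee is available if the scenarios are generated adaptively.

**Theorem 3.8 (Radius-Dependent Guarantee for Every Norm).** *Let $\mathfrak X$ be a polytope with $M$ vertices, let $k\ge1$ and $\tau\in(0,1)$, and let $B:=\max r-\min r$ on $\mathcal U_{\rm v}\times\mathfrak X$. The method of Appendix A returns a control $\hat u$ and a number $\underline J$ such that*
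$$
J^*-\frac1n\Big(\frac L2\,\omega_p\big(\varepsilon,D/\sqrt k\big)+\tau B\Big)\le\underline J\le J(\hat u).
$$
*It takes at most $\lceil3m\log(1/\tau)\rceil$ rounds. Each round evaluates the reward and its first-order information at no more than $2N\big(1+\binom{M+k-2}{k-1}\big)$ points. For $k=1$, any convex compact support is allowed, and $2N$ points suffice.*

The proof is given in Appendix A.

### 3.4. Optimality of the Rates

Let $n=N=1$ and $\mathcal U_{\rm v}=[0,1]$. Consider a randomized algorithm that knows all the data except the reward. A query at $(u,x)\in[0,1]\times\mathcal K$ returns $r(u,x)$ and its first derivatives. The algorithm has *accuracy $\gamma$* if, for every reward satisfying Assumption 2.1, it returns $u$ with $J(u)>J^*-\gamma$ with probability at least $2/3$.

**Theorem 3.9 (Oracle Lower Bounds).** *Fix $p\in[1,\infty)$, $L,D>0$ and $k\ge1$. For each row below, there are a convex support of diameter $D$ and a sample for which accuracy $\delta/600$ requires at least $Q/3$ queries.*

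| | Norm | Support | $\mathcal K$ | Range | $\delta$ | $Q$ |
|---|---|---|---|---|---|---|
| (a) | $\ell_2$ | simplex | $\mathfrak X$ | $d\ge6k$, $0<\varepsilon\le D/\sqrt{2k}$ | $L\omega_p(\varepsilon,D/\sqrt k)$ | $(d/(6k))^{k/34}$ |
| (b) | $\ell_1$ | $2d+1$ linear inequalities | $\mathbb R^d$ | $d\ge4k$, $0<\varepsilon\le D/2$ | $L\omega_p(\varepsilon,D)/k$ | $(d/(4k))^{k/2}$ |
| (c) | $\ell_\nu$, $1<\nu\le\infty$ | ball | $\mathbb R^d$ | $0<\varepsilon\le D/2$ | $L\omega_p(\varepsilon,D)$ | $\exp(c_\nu d^{\min\{1,2-2/\nu\}})$ |
| (d) | $\ell_1$ | box | $\mathfrak X$ | $p\le2$, $0<\varepsilon\le D/2$ | $L\omega_p(\varepsilon,D)$ | $e^{d/8}$ |

*Here $c_\nu>0$ depends only on $\nu$. The same bounds hold for estimating $J^*$ with error less than $\delta/600$.*

*Proof.* We hide a local perturbation of the reward, as is standard in oracle complexity [19]. By scaling, assume $L=1$, with $D=\sqrt2$ in (a) and $D=2$ otherwise. The sample is the origin. Write $\mathsf S(f):=\sup_{\mathbb F\in\mathcal B}\mathbb E^{\mathbb F}f$.

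*Step 1: Reduction.* Suppose that $f_0$ and the members of a finite family $(f_i)$ are convex with $1$-Lipschitz gradients, and that:

- $\mathsf S(f_i)\ge\mathsf S(f_0)+G$ for every $i$, where $G>0$;
- at each $x\in\mathcal K$, at most a fraction $1/Q$ of the $f_i$ differ from $f_0$ in value or gradient.

For each of these functions $f$, consider the reward
$$
r(u,x)=u\,\big(\mathsf S(f_0)+G/2-f(x)\big).
$$
For $f_0$ we have $J(u)=uG/2$ and $J^*=G/2$. For $f_i$ we have $J(u)\le-uG/2$ and $J^*=0$. Accuracy $G/4$ thus requires $u>1/2$ in the first case and $u<1/2$ in the second. An estimate of $J^*$ with error less than $G/4$ also separates the two cases.

Run an algorithm that makes at most $T$ queries on $f_0$ and on a uniformly random $f_i$, with the same random seed. By a union bound along the run on $f_0$, the runs differ with probability at most $T/Q$. Hence $2/3\le1/3+T/Q$, that is, $T\ge Q/3$. It remains to construct such families with $G\ge\delta/150$.

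*Step 2: A bump construction.* Let $H$ be a linear map with $\|Hx\|_2\le\|x\|$ for all $x$. Let $\mu\in(0,1]$ and $b>0$. Suppose that at least $Q$ points $w_i\in\mathfrak X$ satisfy
$$
\mu\|w_i\|^p\le\varepsilon^p,\qquad \|Hw_i-Hw_l\|_2\ge b\quad(i\ne l),\qquad \mathsf S(\|H\cdot\|_2^2)\le\mu\Big(\|Hw_i\|_2^2+\frac{b^2}{16}\Big). \tag{3.5}
$$
Define
$$
\beta(y):=\begin{cases}b^2/16-\|y\|_2^2/2,&\|y\|_2\le b/4,\\ \tfrac12\,(b/2-\|y\|_2)_+^2,&\|y\|_2>b/4.\end{cases}
$$
This function is continuously differentiable, and on each smooth piece its Hessian has eigenvalues in $[-1,1]$. Hence
$$
f_0(x):=\tfrac14\|Hx\|_2^2,\qquad f_i(x):=f_0(x)+\tfrac12\beta(Hx-Hw_i)
$$
are nonnegative and convex, with $1$-Lipschitz gradients.

The function $f_i$ differs from $f_0$ in value or gradient only where $\|Hx-Hw_i\|_2<b/2$. These sets are disjoint. The distribution that moves mass $\mu$ from the origin to $w_i$ lies in $\mathcal B$, so
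$$
\mathsf S(f_i)\ge\mu\Big(\frac{\|Hw_i\|_2^2}4+\frac{b^2}{32}\Big)\ge\mathsf S(f_0)+\frac{\mu b^2}{64}.
$$
Step 1 therefore applies with $G=\mu b^2/64$.

*Step 3: Cases (b) and (c).* Both supports will lie in the unit ball. Put $t:=1$ if $p\le2$ and $t:=\varepsilon$ otherwise, and let $\mu:=(\varepsilon/t)^p$. By (2.1),
$$
\mathsf S(\|\cdot\|^2)\le\omega_p(\varepsilon,1)=\mu t^2,\qquad\text{and}\qquad\mu t^2\ge\omega_p(\varepsilon,2)/2. \tag{3.6}
$$

For (b), let $\mathfrak X:=\{x\ge0:\mathbf 1^\top x\le1,\ kx_i\le\mathbf 1^\top x\ \forall i\}$ and $H=I$. On this set, $\|x\|_2^2\le\|x\|_1^2/k$.

Let $\mathcal S$ be a maximal family of $k$-subsets of $\{1,\dots,d\}$ whose pairwise intersections have at most $k/2$ elements. A random $k$-subset meets a given one in more than $k/2$ elements with probability at most $2^k(k/d)^{k/2}$. Maximality thus gives $|\mathcal S|\ge(d/(4k))^{k/2}$. Distinct members satisfy $\|\mathbf 1_S-\mathbf 1_{S'}\|_2\ge\sqrt k$. By (3.6), the points $w_S:=t\mathbf 1_S/k$ satisfy (3.5) with $b=t/\sqrt k$, and $G\ge\delta/128$.

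For (c), let $\mathfrak X$ be the unit ball, and let $\nu'\in[1,\infty)$ be the conjugate exponent. The theorem of Figiel, Lindenstrauss and Milman [7] on Euclidean sections of $\ell_{\nu'}^d$ provides a dimension $d'\ge8c_\nu d^{\min\{1,2/\nu'\}}$ and a linear map $E:\mathbb R^{d'}\to\mathbb R^d$ with
$$
0.99\|y\|_2\le\|Ey\|_{\nu'}\le\|y\|_2 .
$$
Put $H:=E^\top$. By duality, $\|Hx\|_2\le\|x\|_\nu$, and $H\mathfrak X$ contains the Euclidean ball of radius $0.99$.

Take a maximal family of vectors $y_i\in\{\pm1/\sqrt{d'}\}^{d'}$ with pairwise inner products at most $1/2$. By Hoeffding's inequality [11], a random such vector has inner product above $1/2$ with a given one with probability at most $e^{-d'/8}$. The family thus has at least $e^{d'/8}$ members. Choose $w_i\in t\mathfrak X$ with $Hw_i=0.99\,t\,y_i$. Since $0.99^2\cdot17/16>1$, conditions (3.5) hold with $b=0.99\,t$. Hence $G\ge0.98\,\delta/128\ge\delta/150$.

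*Step 4: Case (a).* Let $\mathfrak X:=\operatorname{conv}\{0,e_1,\dots,e_d\}$ and $h:=1/\sqrt k$, so that $\varepsilon\le h$. If $p\ge2$, apply Step 2 with $H=I$, $\mu=1$, $b=\varepsilon$ and $w_S=\varepsilon\mathbf 1_S/\sqrt k$ for $S\in\mathcal S$. Then $G=\delta/64$ and $|\mathcal S|\ge Q$.

If $p<2$, define $\phi$ and $\chi$ by $\phi(0)=\chi(0)=0$ and
$$
\phi'(s)=\min\{1,(ks-1)_+/32\},\qquad\chi'(s)=\min\{1,(2s-1)_+\}.
$$
Put $\theta(s):=s-\phi(s)$. Then $0\le\theta(s)\le\min\{s,17/k\}$ for $s\ge0$. For every $k$-subset $S$, set
$$
F_0(x):=\frac1k\sum_{i=1}^d\phi(x_i),\qquad F_S(x):=F_0(x)+\frac1k\,\chi\Big(\sum_{i\in S}\theta(x_i)\Big).
$$
The gradient of $F_S$ is Lipschitz. Almost everywhere, its Hessian is
$$
\frac1k\operatorname{diag}\big((1-\chi'\,\mathbf 1_{i\in S})\,\phi''(x_i)\big)+\frac{\chi''}k\,aa^\top,\qquad a_i:=\mathbf 1_{i\in S}\,\theta'(x_i).
$$
Since $0\le\chi'\le1$, $0\le\phi''\le k/32$, $0\le\chi''\le2$ and $\|a\|_2^2\le k$, this matrix lies between $0$ and $3I$. The same holds for $F_0$. We use $f_0=F_0/3$ and $f_S=F_S/3$ in Step 1.

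On $\mathfrak X$ we have $F_0(x)\le\min\{\|x\|_2^2/64,\,h^2\}$. By (2.1),
$$
\mathsf S(F_0)\le\omega_p(\varepsilon,8h)/64\le\omega_p(\varepsilon,h)/8.
$$
The point $\mathbf 1_S/k$ has norm $h$, and $F_S(\mathbf 1_S/k)=h^2/4$. Moving mass $(\varepsilon/h)^p$ there gives $\mathsf S(F_S)\ge\omega_p(\varepsilon,h)/4$. We may therefore take $G=\omega_p(\varepsilon,h)/24\ge\delta/(24\sqrt2)$.

Now fix $x\in\mathfrak X$ and choose $S$ uniformly. The functions $F_S$ and $F_0$ differ in value or gradient at $x$ only if $Z:=\sum_{i\in S}\theta(x_i)>1/2$. Here $\mathbb EZ\le k/d$. For summands in $[0,\kappa]$, the Chernoff bound states that $\mathbb P(Z\ge s)\le(e\,\mathbb EZ/s)^{s/\kappa}$ whenever $s>\mathbb EZ$. It remains valid for sampling without replacement [11, Theorem 4]. With $\kappa=17/k$ and $s=1/2$, the probability is at most $(2ek/d)^{k/34}\le1/Q$.

*Step 5: Case (d).* Let $\mathfrak X:=[-1/d,1/d]^d$ and $f_0:=0$. For $\sigma\in\{\pm1\}^d$, let $f_\sigma(x):=\frac12(\sigma^\top x-\frac12)_+^2$. Moving mass $\varepsilon^p$ to $\sigma/d$ shows that we may take $G=\varepsilon^p/8\ge\delta/16$. Every $x\in\mathfrak X$ has $\|x\|_2^2\le1/d$. By Hoeffding's inequality, $\sigma^\top x>1/2$ holds for at most a fraction $e^{-d/8}$ of the sign vectors. ∎

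**Remark 3.10 (Comparison with the Upper Bounds).** For $d\ge12k$, the evaluation counts of Theorems 3.3 and 3.8 on a simplex, and of Theorem 3.6 on any support, are $(d/k)^{O(k)}$ up to logarithmic factors. Rows (a) and (b) require $(d/k)^{\Omega(k)}$ queries, up to a constant factor. Thus, up to constants in the accuracy and in the exponent:

- Row (a) matches Theorem 3.8 throughout its range of radii. At $\varepsilon=D/\sqrt{2k}$ it has $\delta\ge LD^2/(2k)$, and so it matches Theorem 3.3 for every $p$.
- Row (b) matches Theorem 3.6 for every $p$ and every radius up to $D/2$.

Row (c) singles out the $\ell_1$ norm. For every other $\ell_\nu$ norm, Theorem 3.8 with $k=1$ attains an error of order $L\omega_p(\varepsilon,D)$, and polynomially many queries can improve only the constant. Row (d) shows that Theorem 3.6 must evaluate the reward outside the support.

### 3.5. Long-Run Performance Guarantees

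We now restore the dependence on $n$. The ergodic argument of [12, Theorem 3.10] turns the new bounds into closed-loop floors that are nearly optimal over both the control and the sampling period.

**Corollary 3.11 (Near-Optimal Long-Run Floor).** *For each $n$ in a finite set $\mathcal N$, let $u_n$ and $\underline J(n)$ satisfy $J^*(n)-\delta\le\underline J(n)\le J(u_n;n)$. Theorem 3.3 provides such pairs for every $\delta>0$, as do Theorems 3.6 and 3.8 under their hypotheses. Let $\hat n$ maximize $\underline J$. Suppose that each sequence $(\mathcal X_{t,n})_{t\ge0}$ is stationary and ergodic. Then, almost surely on the event that every ambiguity set contains the corresponding true marginal,*
$$
\lim_{T\to\infty}\frac1{T\hat n}\sum_{t=0}^{T-1}U\big(\Phi_{\hat n}(u_{\hat n},\mathcal X_{t,\hat n})\big)\ge\underline J(\hat n)\ge\max_{n\in\mathcal N}J^*(n)-\delta.
$$

*Proof.* For each $n$, apply Birkhoff's theorem on a countable dense set of controls. The reward is uniformly continuous on $\mathcal U_{\rm v}\times\mathfrak X$, so almost surely the time averages converge to the true expectations for all controls simultaneously. On the stated event, the limit above is at least $J(u_{\hat n};\hat n)\ge\underline J(\hat n)$. The last inequality follows from the choice of $\hat n$. ∎

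## 4. Illustrative Examples

Both examples use logarithmic utility. For $\eta_0>0$, let $\log_{[\eta_0]}$ equal $\log$ on $[\eta_0,\infty)$ and its tangent at $\eta_0$ elsewhere. This function is concave and increasing, and its derivative is $\eta_0^{-2}$-Lipschitz. It supplies the extension needed in Theorem 3.6.

### 4.1. One Risky Asset

Take $\Phi_1(u,x)=1+ux$ with $u\in[0,1]$ and $\mathfrak X=[-\frac12,\frac12]$. Let there be one sample, $\hat x=0.01$. With $\eta_0=1/2$ we have $L=4$ and $D=1$.

Averaging the two constraints (2.3) with weights $0.51$ and $0.49$ eliminates the term linear in the multiplier. Since $\Omega_p\ge0$, for every radius,
$$
J^*_{\rm cvx}\le\max_{u}\big[0.51\log(1+u/2)+0.49\log(1-u/2)\big]<2.1\times10^{-4}.
$$
Now let $p=2$ and $\varepsilon=10^{-3}$. The map $x\mapsto\log(1+x)$ is $2$-Lipschitz on $\mathfrak X$, so $J^*\ge\log1.01-2\varepsilon>7.95\times10^{-3}$. Theorem 3.6 bounds the gap at $k=1$ by $4\times10^{-5}$. Hence $J_1^{\rm loc}>7.9\times10^{-3}$, which is within $0.6\%$ of the optimal growth rate. The relaxation (2.3) certifies less than $3\%$ of that rate.

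### 4.2. Weights Held over Several Steps

Suppose that the portfolio weights are kept equal to $u$ during each of the $n$ steps of a sampling period. Then
$$
\Phi_n(u,x)=\prod_{t=1}^n\big(c(u)+u^\top x_t\big),\qquad x=(x_1,\dots,x_n)\in\mathbb R^{mn},
$$
where the continuous concave function $c$ is the risk-free growth net of costs. Take a box support, the $\ell_1$ norm and $p=2$. Restrict the controls so that every factor is at least $\eta_0$ on the support.

The extension $\sum_t\log_{[\eta_0]}(c(u)+u^\top x_t)$ satisfies Assumption 2.1 on $\mathbb R^{mn}$ with $L=\max_u\|u\|_\infty^2/\eta_0^2$. For $n\ge2$, this reward is not of the single-index form treated in [13]. The relaxation (2.3) has $N2^{mn}$ constraints and the gap bound $LD^2/(2n)$, in which $D$ is the sum of the $mn$ side lengths of the box. The program of Theorem 3.6 has $N(\bar l+1)\binom{2mn+k-1}k$ constraints. Its gap is at most $10L\varepsilon^2/(nk)$, independently of $D$.

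## 5. Conclusion

The gap in the relaxation of [12] can be made arbitrarily small while the program stays convex and its value stays a valid floor. Leave-one-out multipliers reduce the gap to $LD^2/(2k)$ in every norm and dimension. For the $\ell_1$ norm, localizing around the samples also removes the enumeration of vertices and makes the gap vanish with the radius.

The lower bounds show that these rates are the correct ones for general smooth concave rewards. They are black-box statements, and they leave room for faster methods on structured classes such as that of [13]. The exact worst-case gap of (3.3) at each finite level remains open, as do the best constants in the query exponents.

## Appendix A. A Cutting-Plane Method and the Proof of Theorem 3.8

Put $\delta:=\frac L2\,\omega_p(\varepsilon,D/\sqrt k)$ and $\mathcal V:=\operatorname{Ext}\mathfrak X$.

*A nearly worst distribution.* Fix $u$, and let $g$ and $T_y$ be as in Section 3.1. Define
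$$
Y_j:=\{\hat x_j\}\cup\Big\{\frac{\hat x_j+w_1+\dots+w_{k-1}}k:w\in\mathcal V^{k-1}\Big\}.
$$
For $k=1$ this set is $\{\hat x_j\}$, whatever the support.

Let $x\in\mathfrak X$. Take expectations in Lemma 3.1, with $x_0=\hat x_j$ and independent $v_i$ of mean $x$. This gives $\min_{y\in Y_j}T_y(x)\le g(x)+LD^2/(2k)$. Combining it with (3.1) at $y=\hat x_j$, we obtain
$$
g(x)\le\min_{y\in Y_j}T_y(x)\le g(x)+\frac L2\min\big\{\|x-\hat x_j\|,\,D/\sqrt k\big\}^2. \tag{A.1}
$$

Now choose weights $\alpha_{jy}\ge0$ and points $x_{jy}\in\mathfrak X$, for $y\in Y_j$, that solve
$$
\min\ \sum_{j,y}\alpha_{jy}T_y(x_{jy})\quad\text{s.t.}\quad\sum_{y}\alpha_{jy}=\frac1N\ \ \forall j,\qquad\sum_{j,y}\alpha_{jy}\|x_{jy}-\hat x_j\|^p\le\varepsilon^p. \tag{A.2}
$$
The minimum is attained by compactness. As in [18], the problem is convex in the variables $(\alpha_{jy},\alpha_{jy}x_{jy})$. Let $\mathbb F_u\in\mathcal B$ be the distribution with mass $\alpha_{jy}$ at $x_{jy}$.

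Take any $\mathbb F\in\mathcal B$ and an optimal coupling with the empirical distribution. Split the mass of sample $j$ according to the index $y$ that attains the minimum in (A.1), and replace each part by its conditional mean. By Jensen's inequality, this gives a feasible point of (A.2). By (A.1) and (2.1), its value is at most $\mathbb E^{\mathbb F}g+\delta$. Since $g\le T_y$, it follows that
$$
\mathbb E^{\mathbb F_u}[r(u,\mathcal X)]\le nJ(u)+\delta. \tag{A.3}
$$

*The outer iteration.* We use the classical center-of-gravity method [19] in the affine hull of $\mathcal U_{\rm v}$. Only reward evaluations are counted. Set $C_1:=\mathcal U_{\rm v}$ and $T:=\lceil3m\log(1/\tau)\rceil$. For $t=1,\dots,T$:

1. Let $u_t$ be the centroid of $C_t$. Solve (A.2) at $u_t$, and define $\psi_t(u):=\mathbb E^{\mathbb F_{u_t}}[r(u,\mathcal X)]$.
2. Compute a supergradient $a_t$ of $\psi_t$ at $u_t$, relative to the affine hull. It exists because $u_t$ is a relative interior point.
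3. Stop if $a_t=0$. Otherwise set $C_{t+1}:=\{u\in C_t:a_t^\top(u-u_t)\ge0\}$.

Return the iterate $\hat u$ with the largest value of $\psi_t(u_t)$, together with $\underline J:=(\max_t\psi_t(u_t)-\delta)/n$. Each round queries the reward only at the points $y$ and $x_{jy}$, which gives the stated count.

*Correctness.* Inequality (A.3) gives $\underline J\le J(\hat u)$. For the other bound, let $u^*$ be an optimal control. Each $\psi_t$ is concave and satisfies $\psi_t\ge nJ$ on $\mathcal U_{\rm v}$. If some $a_t=0$, then $\psi_t(u_t)\ge\psi_t(u^*)\ge nJ^*$, and the bound follows.

Otherwise, we use Grünbaum's theorem [10]: a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Thus
$$
\operatorname{vol}C_{T+1}\le(1-1/e)^T\operatorname{vol}C_1<\tau^m\operatorname{vol}C_1.
$$
The set $(1-\tau)u^*+\tau\,\mathcal U_{\rm v}$ has volume at least $\tau^m\operatorname{vol}C_1$. One of its points, say $u'$, is therefore removed in some round $t$. By the supergradient inequality and the concavity of $J$,
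$$
\psi_t(u_t)\ge\psi_t(u')\ge nJ(u')\ge nJ^*-\tau B.
$$
Hence $\underline J\ge J^*-(\delta+\tau B)/n$. ∎
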